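\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz-cd,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Np}{\mathbb{N}_+}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dk}{d_{\mathrm{KR}}}
\newcommand{\muhat}{\hat{\mu}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\diam}{diam}

\title{A short proof of the mean field limit of kernels\\ and their reproducing kernel Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods for systems of many particles lead to sequences of kernels with a growing number of inputs. Fiedler, Herty, Rom, Segala and Trimpe proved that a uniformly bounded and uniformly continuous sequence of this kind converges, along a subsequence, to a kernel on probability measures. We give a short proof in which the limit is defined directly, with no extension of the kernels and no appeal to the Arzel\`a--Ascoli theorem. Their second result, on approximating functions in the limiting reproducing kernel Hilbert space, then follows from one application of the Hahn--Banach theorem, with an explicit error bound.
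\end{abstract}

\section{Introduction}

A system of $M$ indistinguishable interacting particles is described by the empirical measure of their states. For large $M$ one passes to the mean field level, where the state of the system is an arbitrary probability measure \cite{cardaliaguet,carmona}. When an observable of such a system has to be learned from data, a kernel method \cite{steinwart} returns a function
\[
 f_M=\sum_{n=1}^N\alpha_n k^{[M]}(\cdot,\vec x_n).
\]
Here $k^{[M]}$ is a kernel on the configuration space $X^M$, and $f_M$ belongs to its reproducing kernel Hilbert space (RKHS) $H_M$. One would like both the kernel and the space to have counterparts at the mean field level.

Fiedler, Herty, Rom, Segala and Trimpe \cite{source} showed that they do. Their main theorem \cite[Theorem~3.2]{source} provides a subsequence of the $k^{[M]}$ that converges to a kernel $k$ on the space $\Pb(X)$ of probability measures. They deduce that each function in the RKHS $H_k$ is a limit of functions from the spaces $H_M$, along a further subsequence \cite[Theorem~4.4]{source}. Figure~\ref{fig} shows the two statements. For Lipschitz kernels, Fiedler, Herty and Trimpe \cite[Section~2]{learning} later removed the further subsequence, added norm bounds and proved a converse. Numerical results appear in \cite{numerics}.

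The existence of $k$ is quoted in \cite{learning} from \cite{source}, whose proof is the only earlier one we know. That proof adapts the argument for Lions' theorem on symmetric functions of many variables, see \cite[Theorem~2.1]{cardaliaguet} and \cite[Lemma~1.2]{carmona}. It replaces the modulus of continuity by a concave one and extends each kernel to $\Pb(X)^2$ by McShane's formula \cite{mcshane}. It verifies that the resulting functions are extensions, are uniformly bounded and are equicontinuous, and applies the Arzel\`a--Ascoli theorem. Since McShane's formula need not preserve positive definiteness, this property must then be recovered by a separate approximation.

The proof given here needs none of these steps. We let $k(\mu,\mu')$ be the limit of $k^{[M]}(\vec x_M,\vec x'_M)$ along a fixed ultrafilter, for \emph{any} configurations whose empirical measures tend to $\mu$ and $\mu'$ along that ultrafilter. A limit of kernels is a kernel. Uniform convergence follows because the definition applies, in particular, to the configurations at which the error is worst. Apart from the compactness of $\Pb(X)$ and the existence of a free ultrafilter, the few facts required are proved below. Remark~\ref{rem.elementary} gives a complete variant without ultrafilters.

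The tools are classical. Ultralimits are a standard device in metric geometry \cite[Chapter~I.5]{bridson}, and testing uniform convergence on moving points is the idea of continuous convergence, whose relation to the Arzel\`a--Ascoli theorem is explained in \cite{mynard}. For the function spaces we use the familiar Hahn--Banach splitting of a functional dominated by a sum of two seminorms. Our contribution is to apply these tools to shorten the proofs in \cite{source}, together with the error bound that results.

\begin{figure}[ht]
\centering
\begin{tikzcd}[column sep=8em]
 k^{[M]} \arrow[r,"\text{Theorem \ref{thm.kernel}}"] \arrow[d] & k \arrow[d]\\
 H_M \arrow[r,"\text{Theorem \ref{thm.rkhs}}"] & H_k
\end{tikzcd}
\caption{Horizontal arrows are mean field limits, and vertical arrows send a kernel to its RKHS. After \cite[Figure~1]{source}.}
\label{fig}
\end{figure}

Section~\ref{sec.prelim} fixes the notation and background. The main theorem is proved in Section~\ref{sec.kernel}, and the function spaces are treated in Section~\ref{sec.rkhs}. Examples follow in Section~\ref{sec.examples}, and Section~\ref{sec.conclusion} concludes.

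\section{Preliminary discussion and notation}\label{sec.prelim}

Throughout, $X$ is a nonempty compact metric space. The set $\Pb(X)$ of its Borel probability measures is a compact metric space \cite[Chapter~11]{dudley} under the Kantorovich--Rubinstein distance
\[
 \dk(\mu,\nu)=\sup\Big\{\int_X\phi\,\mathrm d(\mu-\nu) : \phi\colon X\to\R\text{ is $1$-Lipschitz}\Big\}.
\]
A configuration $\vec x\in X^M$ has the empirical measure $\muhat[\vec x]=\frac1M\sum_{i=1}^M\delta_{x_i}$, which depends continuously on $\vec x$. By a \emph{modulus of continuity} we mean a continuous nondecreasing map $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes at $0$.

The following approximation property is standard, and we include its proof for completeness.

\begin{lemma}\label{lem.round}
There are maps $q_M\colon\Pb(X)\to X^M$ such that $\rho_M:=\sup_\mu\dk(\muhat[q_M(\mu)],\mu)\to0$.
\end{lemma}

\begin{proof}
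Let $q_M(\mu)$ minimize $\dk(\muhat[\,\cdot\,],\mu)$ on the compact set $X^M$. Given $r>0$, partition $X$ into nonempty Borel sets $A_1,\dots,A_n$ of diameter at most $r$, and pick $a_i\in A_i$. Place $\lfloor M\mu(A_i)\rfloor$ particles at each $a_i$ and the remaining ones at $a_1$. Their empirical measure is within $n\diam(X)/M$ of $\sum_i\mu(A_i)\delta_{a_i}$, which is within $r$ of $\mu$. Hence $\limsup_M\rho_M\le r$.
\end{proof}

\subsection{Reproducing kernel Hilbert spaces}

A \emph{kernel} on a set $S$ is a function $k\colon S\times S\to\R$ whose Gram matrices $(k(s_i,s_j))_{i,j=1}^N$ are all symmetric and positive semidefinite. Its RKHS $(H_k,\|\cdot\|_k)$ is the unique Hilbert space of functions on $S$ that contains every $k(\cdot,s)$ and satisfies
\begin{equation}\label{eq.reproducing}
 f(s)=\langle f,k(\cdot,s)\rangle_k\qquad(f\in H_k,\ s\in S).
\end{equation}
In particular, $k(s,t)=\langle k(\cdot,s),k(\cdot,t)\rangle_k$. See \cite[Chapter~4]{steinwart}.

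\subsection{Limits along an ultrafilter}

Fix a free ultrafilter $\U$ on $\Np$, which exists by Zorn's lemma. This is a family of infinite subsets of $\Np$ that is closed under finite intersections and supersets and contains, for each subset of $\Np$, either that set or its complement. For a sequence in a metric space, write $\Lim a_M=a$ if $\{M:a_M\in V\}\in\U$ for every neighbourhood $V$ of $a$. We use three elementary rules.
\begin{enumerate}
\item[(U1)] In a compact metric space, $\Lim a_M$ always exists and is unique.
\item[(U2)] $\Lim$ commutes with continuous functions of finitely many variables.
\item[(U3)] $\Lim a_M$ is the ordinary limit of some subsequence of $(a_M)_M$.
\end{enumerate}
Indeed, if there were no limit, finitely many open sets $V$ with $\{M:a_M\notin V\}\in\U$ would cover the space, and these members of $\U$ would have empty intersection. Uniqueness and (U2) follow from closure under finite intersections, and (U3) holds because members of $\U$ are infinite. By (U2) and (U3), $\Lim$ extends the ordinary limit and preserves non-strict inequalities.

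\section{The mean field limit of kernels}\label{sec.kernel}

For each $M\in\Np$ let $k^{[M]}$ be a kernel on $X^M$.

\begin{assumption}\label{ass}
There are a constant $C_k$ and a modulus of continuity $\omega_k$ such that the following hold for all $M$ and all $\vec x,\vec x',\vec y,\vec y'\in X^M$.
\begin{enumerate}
\item \emph{(Uniform boundedness)} $|k^{[M]}(\vec x,\vec x')|\le C_k$.
\item \emph{(Uniform continuity)}
\begin{equation}\label{eq.cont}
 |k^{[M]}(\vec x,\vec x')-k^{[M]}(\vec y,\vec y')|
 \le\omega_k\big(\dk(\muhat[\vec x],\muhat[\vec y])+\dk(\muhat[\vec x'],\muhat[\vec y'])\big).
\end{equation}
\end{enumerate}
\end{assumption}

This is \cite[Assumption~3.1]{source}. The permutation invariance also listed there follows from \eqref{eq.cont}. The next statement is \cite[Theorem~3.2]{source}, with the bound and the modulus of the limit made explicit.

\begin{theorem}\label{thm.kernel}
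Let Assumption~\ref{ass} hold. Then there is a kernel $k$ on $\Pb(X)$ with $|k|\le C_k$ and
\begin{equation}\label{eq.modulus}
 |k(\mu,\mu')-k(\nu,\nu')|\le\omega_k\big(\dk(\mu,\nu)+\dk(\mu',\nu')\big)
\end{equation}
for all $\mu,\mu',\nu,\nu'\in\Pb(X)$, such that the error
\begin{equation}\label{eq.error}
 \eps_M:=\sup_{\vec x,\vec x'\in X^M}\big|k^{[M]}(\vec x,\vec x')-k(\muhat[\vec x],\muhat[\vec x'])\big|
\end{equation}
tends to $0$ along a subsequence $(M_\ell)_\ell$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the kernel.} Define $k$ by requiring that
\begin{equation}\label{eq.def}
 k\big(\Lim\muhat[\vec x_M],\,\Lim\muhat[\vec x'_M]\big)=\Lim k^{[M]}(\vec x_M,\vec x'_M)
\end{equation}
for all sequences of configurations $\vec x_M,\vec x'_M\in X^M$. The three limits exist by (U1), and every measure has the form $\Lim\muhat[\vec x_M]$ by Lemma~\ref{lem.round}. Insert two pairs of sequences into \eqref{eq.cont} and apply $\Lim$. If their empirical measures have the limits $(\mu,\mu')$ and $(\nu,\nu')$, we find that the corresponding right-hand sides of \eqref{eq.def} differ by at most $\omega_k(\dk(\mu,\nu)+\dk(\mu',\nu'))$. As $\omega_k(0)=0$, this shows both that $k$ is well defined and that \eqref{eq.modulus} holds.

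Given $\mu_1,\dots,\mu_N$, represent each by one sequence of configurations. By \eqref{eq.def}, the matrix $(k(\mu_i,\mu_j))_{i,j}$ is the $\Lim$ of Gram matrices of the $k^{[M]}$. It is therefore symmetric and positive semidefinite, with entries bounded by $C_k$.

\textbf{Step 2: convergence.} For each $M$, choose $\vec x_M,\vec x'_M\in X^M$ at which the absolute difference in \eqref{eq.error} is at least $\eps_M/2$. Since $k$ is continuous, (U2) and \eqref{eq.def} give
\[
 0\le\tfrac12\Lim\eps_M
 \le\Big|\Lim k^{[M]}(\vec x_M,\vec x'_M)-k\big(\Lim\muhat[\vec x_M],\,\Lim\muhat[\vec x'_M]\big)\Big|=0.
\]
By (U3), a subsequence of $(\eps_M)_M$ tends to $0$.
\end{proof}

\begin{remark}[A variant without ultrafilters]\label{rem.elementary}
At the cost of a few estimates, a diagonal argument can be used instead. The functions $K_M(\mu,\mu')=k^{[M]}(q_M(\mu),q_M(\mu'))$ are kernels on $\Pb(X)$ bounded by $C_k$. Let $d$ be the sum metric on $\Pb(X)^2$. By \eqref{eq.cont},
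\begin{equation}\label{eq.variant}
\begin{aligned}
 |K_M(z)-K_M(w)|&\le\omega_k(d(z,w)+4\rho_M),\\
 |k^{[M]}(\vec x,\vec x')-K_M(\muhat[\vec x],\muhat[\vec x'])|&\le\omega_k(2\rho_M).
\end{aligned}
\end{equation}
Pass to a subsequence along which $K_M$ converges at every point of a countable dense set $D\subseteq\Pb(X)^2$. For $r>0$, choose a finite $r$-net $F\subseteq D$ of $\Pb(X)^2$. Along the subsequence,
\[
 \|K_M-K_N\|_\infty\le\max_F|K_M-K_N|+\omega_k(r+4\rho_M)+\omega_k(r+4\rho_N)\longrightarrow2\omega_k(r)
\]
as $M,N\to\infty$. Since $r$ is arbitrary, the subsequence converges uniformly, and its limit $k$ is a kernel bounded by $C_k$. The first line of \eqref{eq.variant} gives \eqref{eq.modulus}, and the second gives $\eps_M\to0$ along the subsequence.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm.kernel} uses only that $\Pb(X)$ is a compact metric space in which every point is a limit of points $\muhat[\vec x_M]$. For a compact metric space $Y$, it applies unchanged to the maps $(y,\vec x)\mapsto(y,\muhat[\vec x])$ from $Y\times X^M$ to $Y\times\Pb(X)$. This gives the generalization mentioned in \cite[Remark~3.4]{source}.
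\end{remark}

\section{The reproducing kernel Hilbert space of the mean field limit kernel}\label{sec.rkhs}

We turn to the lower arrow of Figure~\ref{fig}. Let $k$, $\eps_M$ and $(M_\ell)_\ell$ be as in Theorem~\ref{thm.kernel}, and let $(H_M,\|\cdot\|_M)$ be the RKHS of $k^{[M]}$. The comparison of $H_M$ with $H_k$ can be made for one $M$ at a time, by means of a general fact about feature maps.

\begin{lemma}\label{lem.transfer}
Let $\Phi\colon S\to\mathcal H$ and $\Psi\colon S\to\mathcal G$ be maps from a set into real Hilbert spaces, and let $\eps\ge0$ satisfy
\[
 |\langle\Phi(s),\Phi(t)\rangle-\langle\Psi(s),\Psi(t)\rangle|\le\eps\qquad(s,t\in S).
\]
Then for every $u\in\mathcal H$ there is $v\in\mathcal G$ with $\|v\|\le\|u\|$ and
\[
 |\langle u,\Phi(s)\rangle-\langle v,\Psi(s)\rangle|\le\sqrt\eps\,\|u\|\qquad(s\in S).
\]
\end{lemma}

\begin{proof}
Let $E$ be the space of finitely supported functions $\alpha\colon S\to\R$, with standard basis $(e_s)_s$ and norm $\|\alpha\|_1=\sum_s|\alpha_s|$. Write $\Phi\alpha=\sum_s\alpha_s\Phi(s)$, and likewise $\Psi\alpha$. The hypothesis gives $\|\Phi\alpha\|^2\le\|\Psi\alpha\|^2+\eps\|\alpha\|_1^2$. Hence the linear functional $(\Psi\alpha,\alpha)\mapsto\langle u,\Phi\alpha\rangle$, defined on a subspace of $\mathcal G\times E$, is dominated by the seminorm
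\[
 p(h,\alpha)=\|u\|\big(\|h\|+\sqrt\eps\,\|\alpha\|_1\big).
\]
By the Hahn--Banach theorem it extends to a linear functional $\Lambda$ on $\mathcal G\times E$ with $|\Lambda|\le p$. By the Riesz representation theorem, $\Lambda(\cdot,0)=\langle v,\cdot\rangle$ for some $v\in\mathcal G$ with $\|v\|\le\|u\|$. Finally,
\[
 |\langle u,\Phi(s)\rangle-\langle v,\Psi(s)\rangle|
 =|\Lambda(\Psi(s),e_s)-\Lambda(\Psi(s),0)|
 =|\Lambda(0,e_s)|\le\sqrt\eps\,\|u\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm.rkhs}
Let $M\in\Np$ and $B\ge0$. For every $f\in H_k$ with $\|f\|_k\le B$ there is $f_M\in H_M$ with $\|f_M\|_M\le B$ and
\begin{equation}\label{eq.rate}
 \sup_{\vec x\in X^M}|f_M(\vec x)-f(\muhat[\vec x])|\le B\sqrt{\eps_M}.
\end{equation}
Conversely, for every $f_M\in H_M$ with $\|f_M\|_M\le B$ there is $f\in H_k$ with $\|f\|_k\le B$ that satisfies \eqref{eq.rate}.
\end{theorem}

\begin{proof}
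On $S=X^M$, the maps $\vec x\mapsto k(\cdot,\muhat[\vec x])\in H_k$ and $\vec x\mapsto k^{[M]}(\cdot,\vec x)\in H_M$ satisfy the hypothesis of Lemma~\ref{lem.transfer} with $\eps=\eps_M$. Apply the lemma in both directions and use \eqref{eq.reproducing}.
\end{proof}

Since $\eps_{M_\ell}\to0$, every $f\in H_k$ is the mean field limit of functions $f_{M_\ell}\in H_{M_\ell}$. This is \cite[Theorem~4.4]{source}, with no need for a further subsequence. We also obtain the converse, which was proved for Lipschitz kernels in \cite[Theorem~2.3]{learning}.

\begin{corollary}
Let $f_{M_\ell}\in H_{M_\ell}$ have norm at most $B$ for all $\ell$. Then there is $f\in H_k$ with $\|f\|_k\le B$ such that $\sup_{\vec x\in X^{M_\ell}}|f_{M_\ell}(\vec x)-f(\muhat[\vec x])|\to0$ along a subsequence.
\end{corollary}

\begin{proof}
Theorem~\ref{thm.rkhs} provides $g_\ell\in H_k$ with $\|g_\ell\|_k\le B$ and $|f_{M_\ell}-g_\ell\circ\muhat|\le B\sqrt{\eps_{M_\ell}}$. A subsequence of $(g_\ell)_\ell$ converges weakly to some $f$ with $\|f\|_k\le B$. Along it, the uniformly bounded functionals $\langle g_\ell-f,\cdot\rangle_k$ tend to $0$ uniformly on compact sets. As $k$ is continuous, $\{k(\cdot,\mu):\mu\in\Pb(X)\}$ is compact in $H_k$. Hence $g_\ell\to f$ uniformly on $\Pb(X)$ along this subsequence.
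\end{proof}

\section{Examples}\label{sec.examples}

\subsection{Constant kernels}

The kernels $k^{[M]}\equiv1+(-1)^M$ satisfy Assumption~\ref{ass} and do not converge, so Theorem~\ref{thm.kernel} requires a subsequence. For $k^{[M]}\equiv1/M$ we have $k=0$, $H_k=\{0\}$ and $\eps_M=1/M$. The constant function $M^{-1/2}$ has norm $1$ in $H_M$, and its uniform distance from $0$ is $\sqrt{\eps_M}$. Thus the bounds in Lemma~\ref{lem.transfer} and in the converse part of Theorem~\ref{thm.rkhs} are attained.

\subsection{Double-sum kernels}

Let $k_0$ be a kernel on $X$ that is $L$-Lipschitz in each variable. As in \cite[Section~5.2]{source}, consider $k^{[M]}(\vec x,\vec x')=M^{-2}\sum_{i,j}k_0(x_i,x'_j)$. Then
\[
 k^{[M]}(\vec x,\vec x')=k(\muhat[\vec x],\muhat[\vec x']),\qquad\text{where}\quad
 k(\mu,\mu')=\iint k_0(x,x')\,\mathrm d\mu(x)\,\mathrm d\mu'(x').
\]
By the definition of $\dk$, Assumption~\ref{ass} holds with $\omega_k(r)=Lr$. Here $\eps_M=0$, so Theorem~\ref{thm.rkhs} says that $f\mapsto f\circ\muhat$ maps the closed unit ball of $H_k$ onto that of $H_M$. This is the classical description of an RKHS through a feature map \cite[Theorem~4.21]{steinwart}, of which Lemma~\ref{lem.transfer} is an approximate version.

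\section{Conclusion}\label{sec.conclusion}

The mean field limit theorem of \cite{source} follows from the single identity \eqref{eq.def}. It defines the limit and shows that it is a kernel, and evaluating it at the worst configurations gives uniform convergence. The statements about function spaces need no further information on particles or measures: a uniform error $\eps$ between two kernels gives a uniform error of at most $\sqrt\eps$ between the unit balls of their RKHSs.

\begin{thebibliography}{10}

\bibitem{bridson}
M.~R. Bridson and A.~Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, 1999.

\bibitem{cardaliaguet}
P.~Cardaliaguet, \emph{Notes on mean field games (from P.-L. Lions' lectures at Coll\`ege de France)}, lecture notes, 2010.

\bibitem{carmona}
R.~Carmona and F.~Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.

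\bibitem{dudley}
R.~M. Dudley, \emph{Real Analysis and Probability}, Cambridge University Press, 2002.

\bibitem{source}
C.~Fiedler, M.~Herty, M.~Rom, C.~Segala and S.~Trimpe, \emph{Reproducing kernel Hilbert spaces in the mean field limit}, Kinet. Relat. Models, 16 (2023), pp.~850--870. arXiv:2302.14446.

\bibitem{numerics}
C.~Fiedler, M.~Herty, C.~Segala and S.~Trimpe, \emph{Recent kernel methods for interacting particle systems: first numerical results}, European J. Appl. Math., 36 (2025), pp.~464--489.

\bibitem{learning}
C.~Fiedler, M.~Herty and S.~Trimpe, \emph{On kernel-based statistical learning in the mean field limit}, in Advances in Neural Information Processing Systems 36, 2023. arXiv:2310.18074.

\bibitem{mcshane}
E.~J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc., 40 (1934), pp.~837--842.

\bibitem{mynard}
F.~Mynard, \emph{A convergence-theoretic viewpoint on the Arzel\`a--Ascoli theorem}, Real Anal. Exchange, 38 (2012/2013), pp.~431--444.

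\bibitem{steinwart}
I.~Steinwart and A.~Christmann, \emph{Support Vector Machines}, Springer, 2008.

\end{thebibliography}

\end{document}
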